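\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{as}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{The Limits of Greedy Agent Pairing for Decentralized Training Workload Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized multi-agent learning, slow agents can shorten a training round by offloading part of their model to faster neighbors. The ComDML framework assigns this work greedily: agents commit one at a time, slowest first. We ask how close to the optimal round time any such scheduler can come if it may choose both the order and the pairing rule, and each link speed is initially known only to the sender. For $K$ agents, we prove that every deterministic greedy scheduler loses a factor $(1-o(1))\ln K$ in the worst case, even if it re-ranks the agents after every decision. Every randomized one loses $(1-o(1))\ln\ln K$. Both bounds hold on networks of polylogarithmic degree. Given a factor-two estimate of the optimum, both are tight there up to constants, and we attain the second with a scheduler that shuffles the agents. On unrestricted networks, every randomized ranking that is computed once loses $\Omega(\sqrt{\log K})$, which matches the known guarantee for a shuffle. On such networks, all three lower bounds keep their order of growth if each agent first broadcasts $K^{1-\alpha}$ bits about its links, for any fixed $\alpha>0$. These results rule out constant-factor adaptive priority algorithms for makespan under restricted assignment, for which Regev's 2002 bound covered deterministic fixed priorities. The exact ratio of randomized re-ranking on unrestricted networks remains open.
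\end{abstract}

\section{Introduction}

A synchronous training round ends when its slowest participant finishes. If agents differ in processing speed and dataset size, many of them spend much of the round idle. Sajjadi Mohammadabadi, Yang, Yan and Zhang \cite{comdml} proposed ComDML to use this idle capacity without a server. A slow agent trains the first layers of its model, and a faster neighbor trains the rest. They express the best assignment as an integer program and approach it with a greedy scheduler, in which agents choose partners in decreasing order of training time.

Such a scheduler is attractive because each agent decides once and no decision is renegotiated. However, \cite{comdml} gives no bound on its distance from the optimum, and many other designs are possible. Agents with few good links might go first. The ranking might be recomputed as helpers fill up, or randomized, or based on a short summary of each agent's links. Lower bounds for online load balancing do not apply to these designs, since the order is now chosen by the scheduler. The appropriate model is that of \emph{priority algorithms} \cite{bnr}. In that model Regev \cite{regev} proved an $\Omega(\log K/\log\log K)$ bound for deterministic rankings that are computed once. We know of no earlier super-constant bound for adaptive or general randomized rankings.

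In this paper, we show that none of these designs achieves a constant approximation ratio, and we determine the best ratio in five of the six settings of Table~\ref{tab:results}. In each of the five, an order that ignores the links is optimal up to a constant factor. For deterministic schedulers, the slowest-first order with a suitable pairing rule is as good as any other. For randomized schedulers, a uniform shuffle is optimal. On sparse networks, the shuffle reduces the ratio exponentially.

The proofs rest on two constructions. The first is a game in which the scheduler may pick any of almost all possible neighborhoods inside a slowly shrinking random pool of helpers. Every sequence of picks overloads the pool, although a perfect assignment exists. The second hides each agent's useful links among many links to a small shared set of decoys. An agent cannot tell the two kinds apart, so its priority and its broadcast summary are nearly independent of the useful links. All our results are asymptotic worst-case statements about a round whose link speeds are not known in advance.

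\begin{table}[t]
\caption{Best ratio of a greedy scheduler under Assumptions \ref{as:info} and \ref{as:est}. Sparse means degree at most $\ln^\gamma K$, for a fixed $\gamma\ge24$, and no announcements. The last column allows announcements of $K^{1-\alpha}$ bits.}
\label{tab:results}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|cc}
\toprule
Scheduler & Sparse & Unrestricted\\
\midrule
Deterministic & $\Theta(\log K)$ & $\Theta(\log K)$\\
Randomized, static or list-based & $\Theta(\log\log K)$ & $\Theta(\sqrt{\log K})$\\
Randomized, general & $\Theta(\log\log K)$ & $\Omega(\log\log K)$,\\
 & & $O(\sqrt{\log K})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Work}

\subsection{Workload Offloading and Distributed Scheduling}

Offloading is closely related to makespan minimization on unrelated machines. That problem has a centralized $2$-approximation \cite{lst} and a distributed $(2+\epsilon)$-approximation that uses polylogarithmically many communication rounds \cite{bgw}. Centralized makespan minimization for split learning is studied in \cite{gmt}. These methods can inspect or exchange information at length before anyone commits. Our bounds measure the cost of doing without that stage.

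\subsection{Priority and Online Algorithms}

Borodin, Nielsen and Rackoff \cite{bnr} introduced priority algorithms, together with the method of proving lower bounds by deleting potential input items. Angelopoulos and Borodin \cite{ab} introduced the randomized version. The closest earlier result is Regev's bound \cite{regev} for restricted assignment, in which each job may run on a subset of the machines. Theorem~\ref{thm:det} removes its $\log\log$ loss and extends it to adaptive priorities.

If an adversary chooses the order, the optimal ratio on $m$ machines is $\Theta(\log m)$ \cite{anr,aafpw}. Our shrinking random pool comes from the lower bound of Azar, Naor and Rom \cite{anr}. Their instance itself is easy for a priority algorithm, which can take the jobs with the fewest machines first. For a uniformly random order, Im et al.\ \cite{im} proved an $\Omega(\sqrt{\log m})$ bound, and a matching algorithm appeared in \cite{tight}. Theorem~\ref{thm:static} transfers the bound of \cite{im} to every randomized fixed priority. Hiding relevant items among indistinguishable ones is familiar from lower bounds for simultaneous protocols \cite{dno}.

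Our scheduler for sparse networks combines two known ideas. One is to re-solve the problem on each prefix of a random order \cite{krtv}. The other is to cap the load of each machine and show that the rejected jobs form small components. The latter has been used for online rounding \cite{llmv,lx}, and a related argument handles graph balancing with a known arrival distribution \cite{bpss}. Turning a deterministic lower bound into a randomized one through many small independent copies is also a known device, used for example in \cite{llmv}.

\section{Workload Balancing with Greedy Schedulers}

\subsection{Optimization for Workload Balancing}

We follow the time model of \cite{comdml}. There are $K$ agents, and agent $i$ needs time $\tau_i$ to train alone. It may instead choose a split $s$ and offload to one linked agent $j$ with $\tau_j<\tau_i$. Its own time then becomes $a_i^s$, and the time of $j$ increases by
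\begin{equation}
e_{ij}^s=\frac{\tilde N_i\nu^s}{c_{ij}}+\frac{\tilde N_i}{p_j^s}.
\end{equation}
Here $\tilde N_i$ is the number of batches of $i$, $\nu^s$ is the intermediate data size, $c_{ij}$ is the link speed, and $p_j^s$ is the speed of $j$ on the offloaded layers. An agent may host several others, but an agent that offloads hosts nobody.

The \emph{round time} is the largest time of any agent, and $T^\star$ is its minimum over all schedules. The \emph{degree} of an instance is the maximum degree of the graph of usable links.

\subsection{Greedy Schedulers}

The \emph{row} of an agent lists its link speeds to all faster agents.

\begin{as}[Local knowledge]\label{as:info}
Agent names, processing speeds, dataset sizes and split profiles are public. Each row is initially known only to its agent. The agents share a source of random bits.
\end{as}

A \emph{greedy scheduler} with budget $b\ge0$ has two stages.
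\begin{enumerate}
\item \textbf{Announcement.} All agents simultaneously broadcast $b$ bits each, computed from their own row, the public data and the random bits.
\item \textbf{Turns.} In each turn, the public data, the random bits and all earlier broadcasts determine a total order on the possible pairs (agent, row). The uncommitted agent whose actual pair comes first broadcasts its whole row and makes an irrevocable decision.
\end{enumerate}
Decisions may depend on everything broadcast so far, and computation is unlimited. With $b=0$ this is the adaptive priority model. The \emph{ratio} of a scheduler is the supremum over instances of its expected round time divided by $T^\star$.

A scheduler is \emph{static} if it uses one order in all turns, determined by the public data and the random bits alone. Equivalently, each agent computes a priority of unlimited precision from its own row at the start. A scheduler is \emph{list-based} if it selects each speaker by name, using only the public data, the random bits and earlier broadcasts. The scheduler of ComDML is deterministic, static and list-based, and it has $b=0$.

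\subsection{Unit Instances}

Our lower bounds use two kinds of agents. \emph{Helpers} have no data, so $\tau_j=0$ and their rows are empty. \emph{Slow agents} have $\tau_i=K$ and a single split, with $a_i^s=1$. Each slow agent is linked to a nonempty set of helpers, called its \emph{menu}, and $e_{ij}^s=1$ on every link.

Training alone costs $K$, so we may assume that every slow agent offloads. The round time is then the maximum \emph{load}, that is, the largest number of agents assigned to one helper. If the menus have distinct representatives, then $T^\star=1$. This is exactly restricted assignment with unit jobs.

\section{Decentralized Workload Balancing}

\subsection{Agent Pairing}\label{sec:pairing}

The upper bounds use one more assumption.

\begin{as}[Known scale]\label{as:est}
A number $T$ with $T^\star\le T\le2T^\star$ and a degree bound $2\le\Delta\le K$ are public.
\end{as}

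Call agent $i$ slow if $\tau_i>T$, and a helper otherwise. For a slow agent $i$ and a linked helper $j$, put
\[
e_{ij}=\min\{e_{ij}^s: a_i^s\le T\}/T,
\]
and keep the link only if $e_{ij}\le1$. In an optimal schedule every slow agent offloads to a helper. Hence some assignment $\pi$ along the kept links gives each helper a total size of at most $1$. Conversely, an assignment with maximum total size $L$ yields a round time of at most $(1+L)T$.

We can therefore apply online algorithms for $m$ unrelated machines. The deterministic algorithm of \cite{aafpw} is $O(\log m)$-competitive in every order, including slowest first. The algorithm of \cite[Theorem 4]{tight} is $O(\sqrt{\log m})$-competitive in expectation in a uniformly random order. These give the $O(\log K)$ and $O(\sqrt{\log K})$ entries of Table~\ref{tab:results}.

\subsection{Scheduling Workflow}

Algorithm~\ref{alg} supplies the remaining upper bound. For a set $S$ of slow agents, the algorithm of \cite{lst} finds in polynomial time an assignment $\sigma_S$ along kept links with total size at most $2$ on each helper. We run it deterministically with the agents sorted by name, so $\sigma_S$ depends only on the set $S$.

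\textbf{1) Shuffle.} The slow agents speak in a uniformly random order.

\textbf{2) Propose.} After a short initial segment, each speaker solves the problem for the agents heard so far and proposes to its own helper in that solution. The proposal is accepted unless that helper has reached a cap.

\textbf{3) Fall back.} Agents in the initial segment, and those whose proposals fail, use the exponential rule of \cite{aafpw} with separate load counters.

\begin{algorithm}[t]
\caption{\textbf{Shuffled pairing.}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Initialize:} $q=(2e^2\Delta^4)^{-2}$, $\kappa=4+5\ln(1/q)$, and $Q_j=L_j=0$ for every helper $j$.
\State Draw a uniform order $i_1,\dots,i_n$ of the slow agents
\For{$t=1$ to $n$}
\State Agent $i=i_t$ broadcasts its row
\If{$t>qn$}
\State $j\gets\sigma_{\{i_1,\dots,i_t\}}(i)$
\State \textbf{if} $Q_j<\kappa$ \textbf{then} assign $i$ to $j$
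\State $Q_j\gets Q_j+e_{ij}$
\EndIf
\If{$i$ is unassigned} \Comment{Fallback}
\State Pick a kept link $ij$ minimizing $(\frac32)^{L_j+e_{ij}}-(\frac32)^{L_j}$
\State Assign $i$ to $j$ and set $L_j\gets L_j+e_{ij}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Analysis}

Assumption~\ref{as:info} holds throughout. We fix $\alpha\in(0,1)$ and let $K$ be sufficiently large. The instances in Theorems \ref{thm:det}--\ref{thm:static} are unit instances with $K$ agents and $T^\star=1$, so these theorems also hold when $T^\star$ is public. All proofs are in the Appendix.

\begin{thm}[Deterministic schedulers]\label{thm:det}
Consider any deterministic greedy scheduler.
\begin{itemize}
\item \textbf{Without announcements:} If $b=0$, its round time is at least $\ln K-9\ln\ln K$ on some instance of degree at most $\ln^{24}K$.
\item \textbf{With announcements:} If $b\le K^{1-\alpha}$, its round time is at least $(\alpha/20-o(1))\ln K$ on some instance.
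\end{itemize}
\end{thm}

\begin{thm}[Randomized schedulers]\label{thm:rand}
Every randomized greedy scheduler with $b\le K^{1-\alpha}$ has expected round time at least $(1-o(1))\ln\ln K$ on some instance. If $b=0$, the instance can be chosen with degree at most $\ln K$.
\end{thm}

\begin{thm}[Static and list-based schedulers]\label{thm:static}
Every randomized static or list-based scheduler with $b\le K^{1-\alpha}$ has expected round time at least $\frac1{22}\sqrt{\alpha\ln K}$ on some instance.
\end{thm}

\begin{thm}[Shuffled pairing]\label{thm:upper}
Under Assumption~\ref{as:est}, Algorithm~\ref{alg} has round time $O(\log\Delta+\log\log K)\,T^\star$ on every instance, both in expectation and with probability at least $1-K^{-2}$. It runs in polynomial time, has $b=0$, and is both static and list-based.
\end{thm}

On unit instances, choosing a least loaded helper has ratio at most $\lceil\log_2K\rceil+1$ in every order \cite{anr}. By Theorem~\ref{thm:det}, control of the order improves this deterministic guarantee by a factor of at most $1/\ln2+o(1)$. The announcement budget cannot be raised to $K$ bits, since that suffices to publish a whole menu. Likewise, a sparse menu fits in polylogarithmically many bits, which is why the sparse bounds take $b=0$.

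\section{Conclusion}

When link speeds are known only to senders, no greedy scheduler balances training workloads within a constant factor of the optimum. Given an estimate of the optimum, a link-independent order is asymptotically best for deterministic schedulers, for static and list-based randomized schedulers, and for all schedulers without announcements on sparse networks. We have not determined the ratio of general randomized schedulers on unrestricted networks, which lies between $\Omega(\log\log K)$ and $O(\sqrt{\log K})$. Our lower bounds also do not cover protocols in which helpers report their incoming links or agents revise their decisions.

\section*{Appendix}

We use Hoeffding's inequality for sampling without replacement \cite{hoeffding}: the mean of $t$ samples from a population of numbers in $[0,A]$ falls below the population mean by more than $x$ with probability at most $\exp(-2tx^2/A^2)$. We write $\TV$ for total variation distance.

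\subsection{The Deletion Game}

Let $\varepsilon=1/\ln m$ and $k=\lceil\varepsilon^{-7}\rceil$. A \emph{core} is a $k$-subset of the helper set $[m]$. Each of $n$ agents starts with a family $\mathcal A_a$ of \emph{live} cores. In each of $n$ steps, the adversary first deletes cores from these families, permanently. The opponent then picks an unassigned agent $a$, plays a core that is live for $a$, and assigns $a$ to a helper in that core.

The adversary wins if every unassigned agent always has a live core and, at the end:
\begin{itemize}
\item[(W1)] the played cores have distinct representatives;
\item[(W2)] every helper lies in at most $\ln^{24}m$ played cores;
\item[(W3)] some helper has load at least $\ln m-8\ln\ln m$.
\end{itemize}

\begin{lm}\label{lm:game}
For every large $m$ there is $n=n(m)\le m$ such that the adversary has a deterministic winning strategy whenever each $\mathcal A_a$ misses at most a fraction $m^{-2}$ of all cores.
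\end{lm}

\begin{IEEEproof}
The game is finite and has perfect information, so one player has a deterministic winning strategy. It therefore suffices to give a randomized adversary that wins with positive probability against each deterministic opponent.

\emph{The strategy.} Put $N_0=m$ and $N_{h+1}=N_h-\lceil\varepsilon N_h\rceil$. Let $H$ be the last index with $N_H\ge k$. For $h\le H$ we have $e^{-\varepsilon-\varepsilon^2}\le N_{h+1}/N_h\le e^{-\varepsilon}$, and hence
\begin{equation}\label{eq:H}
(1-\varepsilon)\ln(m/k)-\varepsilon\le\varepsilon H\le1/\varepsilon.
\end{equation}
Draw pools $[m]=P_0\supset\dots\supset P_H$, where $P_{h+1}$ is a uniform $N_{h+1}$-subset of $P_h$. Write $R_h=P_h\setminus P_{h+1}$. For $0\le h<H$, phase $h$ consists of $n_h=\lfloor(1-6\varepsilon)\varepsilon N_h\rfloor$ steps. Set $n=\sum_hn_h\le m$.

At the start of a phase every helper has \emph{reservation} zero. It becomes \emph{full} in that phase when its reservation reaches $(1-3\varepsilon)\varepsilon$. When a core $C$ is played, let $O\subseteq C$ be the set of its members that are not full, and add $1/|O|$ to each of their reservations. Let $F_h$ be the set of helpers that have so far become full in phase $h$. A helper becomes permanently \emph{busy} when it has appeared in $k^3$ played cores within one phase.

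Before each step of phase $h$, the adversary keeps exactly those $C\in\mathcal A_a$ that contain no busy helper and satisfy
\begin{equation}\label{eq:live}
C\subseteq P_h,\qquad |C\setminus F_i|\ge\varepsilon k\quad\text{for all }i\le h.
\end{equation}
These conditions only tighten over time, so the moves are legal.

Each reservation grows by at most $1/(\varepsilon k)\le\varepsilon^2$ per step. It therefore never exceeds $(1-2\varepsilon)\varepsilon$. The reservations of phase $h$ sum to at most $n_h$, so
\begin{equation}\label{eq:full}
|F_h|\le\frac{1-6\varepsilon}{1-3\varepsilon}N_h\le(1-3\varepsilon)N_h.
\end{equation}
At most $n_hk/k^3\le\varepsilon N_h/k^2$ helpers become busy in phase $h$.

\emph{Exceptional events.} The play through phase $i$ is determined by $P_0,\dots,P_i$. Given these, each later pool is a uniform subset of $P_i$ of the prescribed size. Consider the following events, where only completed phases contribute full sets, busy helpers, played cores and loads.

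(E1) Some set $O$ from a phase $h$ has $|O\cap R_h|<(1-2\varepsilon)\varepsilon|O|$. Since $|O|\ge\varepsilon k$, this has probability at most $m\exp(-8\varepsilon^5k)$.

(E2) For some $i<h$, $|P_h\setminus F_i|<2\varepsilon N_h$. By \eqref{eq:full}, this has probability at most $H^2\exp(-2\varepsilon^2k)$.

(E3) For some $h<H$, more than a fraction $1/(8k)$ of $P_h$ became busy before phase $h$. The expected fraction is at most $H\varepsilon/k^2$. By Markov's inequality, the probability is at most $8H^2\varepsilon/k$.

(E4) For some $a$ and $h<H$, the family $\mathcal A_a$ misses more than half of the cores inside $P_h$. By Markov's inequality, the probability is at most $2nH/m^2$.

(E5) At the end of some phase $h$, the mean of $\min\{\text{load},1/\varepsilon\}$ over $P_{h+1}$ is more than $\varepsilon^2$ below its mean over $P_h$. This has probability at most $H\exp(-2\varepsilon^6k)$.

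Since $H\le\varepsilon^{-2}$, all five bounds tend to zero. Suppose that none of these events occurs.

\emph{Live cores exist.} At any step of phase $h$, draw a uniform core inside $P_h$. It lies outside $\mathcal A_a$ with probability at most $1/2$. It contains a busy helper with probability at most $k(\frac1{8k}+\frac{\varepsilon}{k^2})\le1/4$. By \eqref{eq:full} and the exclusion of (E2), it violates \eqref{eq:live} with probability at most $H\exp(-2\varepsilon^2k)<1/4$. Thus every unassigned agent has a live core, and all phases are completed.

\emph{The winning conditions.} Spread each agent of phase $h$ uniformly over its set $O\cap R_h$. As (E1) does not occur, a helper in $R_h$ receives at most its reservation divided by $(1-2\varepsilon)\varepsilon$, which is at most $1$. The sets $R_h$ are disjoint. This is a fractional matching that covers all agents, so Hall's theorem gives (W1).

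A helper lies in at most $Hk^3\le\ln^{24}m$ played cores, which gives (W2).

If some load reaches $1/\varepsilon=\ln m$, then (W3) holds. Otherwise the truncation in (E5) has no effect. Phase $h$ raises the mean load of $P_h$ by $n_h/N_h$, and passing to $P_{h+1}$ loses at most $\varepsilon^2$. The final mean load of $P_H$ is thus at least
\[
H\big((1-6\varepsilon)\varepsilon-1/k-\varepsilon^2\big)\ge(1-8\varepsilon)\varepsilon H.
\]
By \eqref{eq:H} this is at least $\ln(m/k)-10$, which gives (W3).
\end{IEEEproof}

\subsection{Hiding a Core among Decoys}

In this subsection the core size $k$ is any integer in $[1,m]$. Let $U$ be a set of $z+m$ helpers, and let $f$ map subsets of $U$ to at most $2^\beta$ values. Let $\rho$ be the law of $f$ on the set formed by $rk$ independent uniform draws from $U$.

For an injection $\phi:[m]\to U$, call $Z=U\setminus\phi([m])$ the set of \emph{decoys}. The \emph{padded menu} of a core $C$ consists of $\phi(C)$ and $(r-1)k$ independent uniform draws from $Z$. Let $\mu_{\phi,C}$ be the law of $f$ on this menu.

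\begin{lm}\label{lm:mask}
For every core $C$ and a uniform injection $\phi$,
\[
\E_\phi\,\TV(\mu_{\phi,C},\rho)\le\sqrt{\beta/r}+rm^2/z.
\]
\end{lm}

\begin{IEEEproof}
Let $X_1,\dots,X_r$ be independent and uniform on $U^k$, and let $Y$ be $f$ of the set of their entries. By independence, the mutual informations satisfy
\[
\textstyle\sum_iI(Y;X_i)\le I(Y;X_1,\dots,X_r)\le\beta\ln2.
\]
The terms of the sum are equal by symmetry. Let $\rho_x$ be the law of $Y$ given $X_1=x$. Pinsker's and Jensen's inequalities give $\E\,\TV(\rho_{X_1},\rho)\le\sqrt{\beta/r}$.

List $C$ in a fixed order. Then $\phi(C)$ is a uniform tuple of distinct elements, so its law is within $k^2/z$ of that of $X_1$. For fixed $\phi$, coupling the draws from $Z$ with draws from $U$ gives $\TV(\mu_{\phi,C},\rho_{\phi(C)})\le(r-1)km/z$. Add the three errors and use $k\le m$.
\end{IEEEproof}

We apply the lemma in the following \emph{layout}. Put
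\begin{gather*}
m=\lfloor K^{\alpha/20}\rfloor,\qquad\beta=\lceil2K^{1-\alpha}\rceil,\\
r=\beta m^8,\qquad z=rm^6,\qquad J=zm.
\end{gather*}
Take $z+Jm$ helpers and $J$ groups of $n\le m$ slow agents. This uses at most $3\beta m^{16}=o(K)$ agents. The others are helpers without links.

A \emph{placement} consists of injections $\phi_1,\dots,\phi_J$ of $[m]$ into the $z+Jm$ helpers, with disjoint images. The remaining $z$ helpers form a common decoy set $Z$. For a uniform placement, conditionally on $U_g=Z\cup\phi_g([m])$, the map $\phi_g$ is a uniform injection into $U_g$. Hence, if $f$ depends on the placement only through $U_g$, then
\begin{equation}\label{eq:mask}
\E\,\TV(\mu_{\phi_g,C},\rho)\le2m^{-4}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:det}}

\subsubsection{Without announcements}
Take $m=\lfloor K/2\rfloor$ helpers and $n(m)$ slow agents, and add helpers without links to reach $K$ agents. Run the strategy of Lemma~\ref{lm:game} with all cores initially live.

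In each turn, call a pair \emph{available} if it consists of an uncommitted slow agent and one of its live cores, or of an uncommitted helper and its empty row. Give the scheduler the first available pair in its order. If the speaker is slow, treat its core and its assignment as the opponent's move.

Define an instance by giving each slow agent the menu with which it spoke. Live families only shrink, so this pair was available in all earlier turns. In each turn the chosen pair was therefore first among the actual pairs of the uncommitted agents. By induction, the scheduler's run on this fixed instance is the run just constructed. Conditions (W1)--(W3) prove the claim.

\subsubsection{With announcements}
Use the layout with $n$ and $k$ from Lemma~\ref{lm:game}. For an agent $a$ of group $g$, let $f$ be its announcement function. Let $\mathcal A_a(y)$ be the family of cores $C$ for which $f(\phi_g(C)\cup D)=y$ for some $D\subseteq Z$. If $C\notin\mathcal A_a(y)$, then $\mu_{\phi_g,C}(y)=0$. Consequently
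\[
\Pr_{y\sim\rho}\big[C\notin\mathcal A_a(y)\big]\le\TV(\mu_{\phi_g,C},\rho).
\]
Choose $y_a$ to make $\mathcal A_a(y_a)$ as large as possible. Averaging over $C$ and using \eqref{eq:mask}, the expected fraction of cores missing from this family is at most $2m^{-4}$.

Call a group \emph{good} if each of its agents misses at most a fraction $m^{-2}$. By Markov's inequality and a union bound, a group is good with probability at least $1-2/m$. Fix a placement with at least $J/2$ good groups. In every other group $g$, give the agents distinct singleton menus in $\phi_g([m])$.

Let each agent $a$ of a good group announce $y_a$, and run a separate deletion game in each good group. The available menus of $a$ are those $\phi_g(C)\cup D$ that produce $y_a$, where $C$ is live and $D\subseteq Z$. Every other agent has its one fixed row. As before, always supply the first available pair. If the scheduler assigns an agent to a decoy, report an arbitrary member of its core to the game. The previous argument shows that this is the true run on a fixed instance, and (W1) gives $T^\star=1$.

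If the round time is at least $\ln K$, we are done. Otherwise the decoys host fewer than $z\ln K<J/2$ agents, so some good group never uses a decoy. In that group (W3) gives a true load of at least $\ln m-8\ln\ln m=(\alpha/20-o(1))\ln K$. \hfill$\blacksquare$

\subsection{A Reduction for Randomized Schedulers}

A \emph{core instance} gives each of $n\le m$ agents a $k$-subset of $[m]$, in such a way that these cores have distinct representatives. We consider two kinds of algorithms, each of which must assign every agent to a member of its core.
\begin{itemize}
\item A \emph{prober} asks whether a given set is the core of a given unassigned agent. After a positive answer it must assign that agent at once.
\item A \emph{caller} names an unassigned agent, learns its core, and must assign it at once.
\end{itemize}

\begin{lm}\label{lm:transfer}
Let $m=\lfloor K^{\alpha/20}\rfloor$, and let $\mathcal D$ be a distribution on core instances with fixed $n$ and $k$. Suppose every deterministic prober has expected maximum load at least $L\ge1$ on $\mathcal D$. Then every randomized greedy scheduler with $b\le K^{1-\alpha}$ has expected round time at least $(1-o(1))L$ on some unit instance with $T^\star=1$. For static and list-based schedulers, it suffices that the hypothesis holds for callers.
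\end{lm}

\begin{IEEEproof}
In the layout, draw a uniform placement, an independent core instance from $\mathcal D$ for each group, and independent padded menus. Every outcome has $T^\star=1$. By averaging over the random bits, it suffices to treat a deterministic scheduler on this distribution.

Let $X_g$ be the maximum load on $\phi_g([m])$ plus the number of agents of group $g$ that are assigned to decoys. If $\Gamma$ is the round time, then
\begin{equation}\label{eq:sum}
\textstyle\sum_gX_g\le(J+z)\,\Gamma.
\end{equation}
We fix $g$ and prove that $\E X_g\ge L-o(1)$.

\emph{Signals.} For an agent $a$ of group $g$, let $f_a$ be its announcement function. For a static scheduler we append the following information. Consider the pair $(a,M)$, where $M$ is formed by $rk$ uniform draws from $U_g$. Mark its quantiles of levels $1/K^3,2/K^3,\dots,1$ in the scheduler's order, and do this for every $a$ in the group. The marked pairs and the open gaps they leave divide the order into at most $2mK^3+1$ \emph{cells}. For every $a$, each gap contains $(a,M)$ with probability at most $K^{-3}$. Append to $f_a$ the cell containing the agent's pair.

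In all cases $f_a$ takes at most $2^\beta$ values and depends on the placement only through $U_g$. Let $\rho_a$ be its law $\rho$ from Lemma~\ref{lm:mask}, and call its value $Y_a$ the \emph{signal} of $a$.

\emph{An ideal experiment.} Draw the placement and the menus of the other groups as before. In group $g$, draw the signals independently from the laws $\rho_a$. For every $a$ and every core $C$, draw $M_a(C)$ from the law of the padded menu of $C$ conditioned on the signal $Y_a$. If that signal has probability zero, put $M_a(C)=\phi_g(C)$. Finally, draw cores $(C_a)$ from $\mathcal D$ independently of all this, and give $a$ the menu $M_a(C_a)$.

The real and ideal experiments differ only in the conditional law of the signals. By \eqref{eq:mask}, they can be coupled so that the placement, signals and menus agree except with probability $2m^{-3}$.

\emph{Simulation.} We build a randomized algorithm for $\mathcal D$. It samples everything in the ideal experiment except the cores $(C_a)$, and it runs the scheduler with the announcements contained in the signals. It copies the assignments of group $g$, replacing each decoy by an arbitrary member of the core. On a transcript that cannot occur, it decides arbitrarily. It finds each speaker as follows.

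For a general scheduler, it scans the pairs of uncommitted agents in the current order. It knows the rows outside group $g$. At a pair $(a,M_a(C))$ of the group, it probes $(a,C)$, and it skips all other pairs of the group. Since $M_a(C)$ determines $C$, this finds the first actual pair. The algorithm is a prober.

For a list-based scheduler, the next speaker is determined by the earlier broadcasts. The algorithm is a caller.

For a static scheduler, the cells and the rows outside the group determine the order of all speakers unless there is a \emph{collision}. This means that the cell of some agent in the group is a gap which is also the cell of another such agent, or which contains the pair of an outside agent. The ideal signals are drawn independently, so a collision has probability at most $m\cdot K\cdot K^{-3}$. If collisions are resolved arbitrarily, the algorithm is again a caller.

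In each case the algorithm's randomness is independent of the cores, so its expected maximum load is at least $L$. This load never exceeds $m$. It is at most $X_g$ when the coupling succeeds and there is no collision. Thus
\[
\E X_g\ge L-m\big(2m^{-3}+mK^{-2}\big)=L-o(1).
\]
The lemma follows from \eqref{eq:sum} and $z/J=1/m$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:rand}}

For large $m$, put $w=\lfloor\ln m/(\ln\ln m)^9\rfloor$. A \emph{block} has $w$ helpers, $n(w)$ agents and core size $k=\lceil\ln^7w\rceil$. Let $\Lambda$ be the number of core instances on one block. Then $\ln\Lambda\le kw\ln w=o(\ln m)$. Let $\mathcal D$ consist of $G=\lfloor m/w\rfloor$ disjoint blocks, each carrying an independent uniform core instance.

Fix a deterministic prober. We may assume that it never repeats a probe and only probes cores inside the agent's own block. In each block, run the winning strategy of Lemma~\ref{lm:game} with all cores initially live. Positive probes and the resulting assignments serve as the opponent's moves. A block is \emph{on track} as long as each of its probes has been positive exactly when the probed core was live.

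Let $\Lambda_g$ be the number of core instances on block $g$ that agree with all answers so far. Given the answers, the blocks are independent and uniform over these instances. Put $W_g=1/\Lambda_g$ if block $g$ is on track, and $W_g=0$ otherwise.

Consider a probe in a block that is on track. Let $\Lambda'_g$ count the instances that also agree with the answer that keeps it on track. Then $\Lambda'_g\ge1$. To see this, finish the game arbitrarily, starting with the probed core if it is live. The outcome is a core instance by (W1). It agrees with every negative answer because deleted cores never return.

The expected next value of $W_g$ is therefore $(\Lambda'_g/\Lambda_g)/\Lambda'_g=W_g$. A probe affects only one block, so $\prod_g(1-W_g)$ is a martingale. When all agents are assigned, every $\Lambda_g$ equals $1$. Hence
\[
\Pr[\text{no block ends on track}]=(1-1/\Lambda)^G=o(1).
\]
A block that ends on track satisfies (W3). Thus the expected maximum load is at least
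\[
(1-o(1))(\ln w-8\ln\ln w)=(1-o(1))\ln\ln m.
\]

Lemma~\ref{lm:transfer} now gives the first claim. If $b=0$, take $m=\lfloor K/2\rfloor$ and use the cores themselves as menus, adding helpers without links as needed. Once its random bits are fixed, the scheduler is simulated by a prober that scans each order. The degree is at most $w\le\ln K$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:static}}

We use the following result of Im et al.\ \cite[Section 4.2]{im}. For every $d\ge1$ there is a tree with at most $4^{d^2}$ vertices that has this property. If the vertices are labeled uniformly at random and the edges arrive in uniformly random order, then every deterministic online algorithm that assigns each edge to an endpoint has expected maximum load at least $d/4$.

Take $m=\lfloor K^{\alpha/20}\rfloor$ and $d=\lfloor\sqrt{\log_4m}\rfloor$. Let $\mathcal D$ label this tree at random and give its edges to the agents as cores, by a uniform bijection. Rooting the tree and choosing the child endpoint of each edge gives distinct representatives.

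Whichever agent a caller names, its core is uniform among the edges not yet seen. Every deterministic caller therefore has expected maximum load at least $d/4$. By Lemma~\ref{lm:transfer}, the expected round time is at least
\[
(1-o(1))\,\frac14\sqrt{\frac{\alpha\ln K}{20\ln4}}\ge\frac1{22}\sqrt{\alpha\ln K}
\]
on some instance. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:upper}}

Accepted proposals put total size at most $\kappa+1=O(\log\Delta)$ on each helper. It remains to bound the fallback counters $L_j$. Call a slow agent \emph{bad} if its position is at most $qn$. Call a helper bad if its final $Q_j$ is at least $\kappa$.

\subsubsection{Bad sets are unlikely}
Fix a set $X$ of helpers. For $t>qn$, let $V_t\in[0,1]$ be the size of proposal $t$ if it goes to $X$, and $0$ otherwise. Condition on $i_{t+1},\dots,i_n$. This determines $S=\{i_1,\dots,i_t\}$ and all later proposals, and it leaves $i_t$ uniform in $S$. Since $\sigma_S$ puts total size at most $2$ on each helper, the conditional mean of $V_t$ is at most $2|X|/t$.

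As $e^v\le1+2v$ on $[0,1]$, the conditional mean of $e^{V_t}$ is at most $e^{4|X|/t}$. Taking these conditional expectations in increasing order of $t$ gives
\[
\E\exp\Big(\sum_{j\in X}Q_j\Big)\le\exp\big(4|X|(1+\ln(1/q))\big).
\]
By Markov's inequality, all helpers in $X$ are bad with probability at most $q^{|X|}$. The same bound holds for a set of slow agents, because the order is uniform. A mixed set of $\ell$ agents has at least $\ell/2$ members of one kind, so it is entirely bad with probability at most $q^{\ell/2}$.

\subsubsection{Fallback components are small}
Join two agents if their distance along kept links is at most $4$. This graph has degree at most $2\Delta^4$, so it has at most $K(2e\Delta^4)^\ell$ connected vertex sets of size $\ell$. Put $\ell=\lceil3\ln K\rceil$. The probability that one of these sets is entirely bad is at most $Ke^{-\ell}\le K^{-2}$. Suppose that none is.

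Group the fallback agents into components, joining two of them if they have kept links to a common helper. Map each fallback agent to itself if it is bad, and otherwise to the bad helper that refused it. Each image has at most $\Delta$ preimages, and joined agents have images at distance at most $4$. Each component therefore has fewer than $\ell\Delta$ agents, and these are linked to fewer than $\ell\Delta^2$ helpers.

\subsubsection{Load within a component}
Let $U$ be the set of helpers linked to one component. Only agents of that component change the counters in $U$. Let $\Phi$ be the final value of $\sum_{j\in U}(3/2)^{L_j}$, which starts at $|U|$.

Compare each choice with the assignment $\pi$ of Section~\ref{sec:pairing}. Since $(3/2)^x-1\le x/2$ on $[0,1]$, agent $i$ raises the sum by at most $\frac12e_{i\pi(i)}(3/2)^{L_{\pi(i)}}$, where the counter has its final value. Each helper has total size at most $1$ under $\pi$, so $\Phi-|U|\le\Phi/2$. Hence $L_j\le\log_{3/2}(2|U|)$ for all $j\in U$.

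With probability at least $1-K^{-2}$, the round time is therefore at most
\[
\big(\kappa+2+\log_{3/2}(2\ell\Delta^2)\big)T=O(\log\Delta+\log\log K)\,T^\star.
\]
In every outcome $|U|\le K$, so the round time is always $O(\log K)\,T^\star$. The bound in expectation follows. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{comdml} S. M. Sajjadi Mohammadabadi, L. Yang, F. Yan, and J. Zhang, ``Communication-efficient training workload balancing for decentralized multi-agent learning,'' arXiv:2405.00839, 2024.

\bibitem{bnr} A. Borodin, M. N. Nielsen, and C. Rackoff, ``(Incremental) priority algorithms,'' \emph{Algorithmica}, vol. 37, 2003.

\bibitem{regev} O. Regev, ``Priority algorithms for makespan minimization in the subset model,'' \emph{Information Processing Letters}, vol. 84, 2002.

\bibitem{lst} J. K. Lenstra, D. B. Shmoys, and \'E. Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Mathematical Programming}, vol. 46, 1990.

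\bibitem{bgw} A. Bernstein, A. Gupta, and Z. Wang, ``Distributed load balancing on unrelated machines,'' arXiv:2607.10075, 2026.

\bibitem{gmt} R. Ganian, F. Mc Inerney, and D. Tsigkari, ``Makespan minimization in split learning: From theory to practice,'' arXiv:2602.06693, 2026.

\bibitem{ab} S. Angelopoulos and A. Borodin, ``Randomized priority algorithms,'' \emph{Theoretical Computer Science}, vol. 411, 2010.

\bibitem{anr} Y. Azar, J. Naor, and R. Rom, ``The competitiveness of on-line assignments,'' \emph{Journal of Algorithms}, vol. 18, 1995.

\bibitem{aafpw} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, ``On-line routing of virtual circuits with applications to load balancing and machine scheduling,'' \emph{Journal of the ACM}, vol. 44, 1997.

\bibitem{im} S. Im, R. Kumar, S. Li, A. Petety, and M. Purohit, ``Online load and graph balancing for random order inputs,'' in \emph{Proc. SPAA}, 2024, arXiv:2405.07949.

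\bibitem{tight} ``Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals,'' arXiv:2612.50517.

\bibitem{dno} S. Dobzinski, N. Nisan, and S. Oren, ``Economic efficiency requires interaction,'' in \emph{Proc. STOC}, 2014.

\bibitem{krtv} T. Kesselheim, K. Radke, A. T\"onnis, and B. V\"ocking, ``Primal beats dual on online packing LPs in the random-order model,'' in \emph{Proc. STOC}, 2014.

\bibitem{llmv} S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii, ``Online scheduling via learned weights,'' in \emph{Proc. SODA}, 2020.

\bibitem{lx} S. Li and J. Xian, ``Online unrelated machine load balancing with predictions revisited,'' in \emph{Proc. ICML}, 2021.

\bibitem{bpss} N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram, ``Online graph balancing and the power of two choices,'' arXiv:2604.04159, 2026.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol. 58, 1963.

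\end{thebibliography}

\end{document}
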